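# On the Number of Links in an Essential Information Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information pattern is a set of feedback links from the outputs to the inputs of a linear time-invariant plant. It is essential if it leaves no fixed modes, while the loss of any link creates one. We ask how many links an essential pattern can have. For structural systems with $n\ge2$ states, we prove that the maximum is exactly $2n-2$, so this bound holds for almost all plants with any given sparsity. For plants with specified numerical entries, no linear bound holds. There are $n$ decoupled first-order subsystems, each with its own sensor and actuator, that admit an essential pattern with $\Omega(n^{6/5})$ links. For plants with $r$ distinct eigenvalues, where $2\le r=o(n^{1/5})$, the maximum is $(1-o(1))rn$. Even with $n$ distinct eigenvalues, $\Omega(n^{7/6})$ links occur. Conversely, every essential pattern of a plant with $p$ inputs and $m$ outputs has $O((p+m)\sqrt n)$ links, which is sharp up to a constant when $p=m=\sqrt{n/2}$. For $p,m\le n$, the worst-case exponent therefore lies between $6/5$ and $3/2$.

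## I. Introduction

The actuators of a large plant usually receive data from only some of its sensors. Such a restriction may leave *fixed modes*, i.e., eigenvalues that no linear time-invariant controller obeying it can move [1]–[3]. A designer whose communication network leaves no fixed modes can discard links until each remaining one is indispensable. Carvalho, Pequito, Aguiar, Kar and Pappas [4] study the resulting *essential information patterns* for structural systems, where only the zero/non-zero pattern of the plant is known. They point out that an essential pattern need not be a sparsest one, and they describe operations that replace one link by two. This leads us to the following question:

**Q** How many links can an essential information pattern have?

Equivalently, we ask how far an *arbitrary* network that removes all fixed modes can be thinned, in the worst case, without losing that property.

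Earlier work concentrates on finding small or cheap patterns. Minimal feedback patterns go back to [5], [6], and Sojoudi and Aghdam [7] use minimal sets of links to eliminate distinct fixed modes of a numerical plant. Moothedath, Chaporkar and Belur show that finding a sparsest pattern for a structural system is NP-hard [8]. They also solve this problem for structurally cyclic systems with dedicated inputs and outputs, and identify an error in the hardness argument of [4], see [9]. We are not aware of earlier results on the *largest* essential pattern. Treating the eigenvalues one at a time gives only a quadratic bound (Lemma 1).

The closest results are in extremal graph theory. A minimal strongly connected digraph on $n$ vertices has at most $2n-2$ edges [10], and our structural bound adapts the contraction argument behind that fact. Lattice vectors in convex position are a known device for making paths unique [11], [12]. Building on [12], Abboud and Bodwin [13] show that preserving reachability between $n$ pairs in an $n$-vertex digraph can require $\Omega(n^{7/6})$ edges. Theorem 4 transfers that construction to plants. Theorem 3 reaches the exponent $6/5$ by forcing whole cycle covers instead of single paths. Its grid is related to the minimal graphs that keep a perfect matching after each of several prescribed vertex deletions, studied in [14]. Our upper bound combines a count of the zeros of transfer function minors with an induction due to Mader [15].

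This paper makes three contributions: $(i)$ we answer **Q** exactly for structural systems; $(ii)$ we show that numerical plants can have essential patterns of superlinear size, and we find the asymptotically exact maximum when there are few distinct eigenvalues; and $(iii)$ we prove that an essential pattern has on average $O(\sqrt n)$ links per input and output, which is the best possible order.

Section II states the problems, and Section III collects the tools. The results are proved in Section IV and illustrated in Section V. Section VI describes what remains open.

## II. Problem statement

Consider the real plant $(A,B,C)$ given by
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n$ states, $p$ inputs and $m$ outputs. We identify an *information pattern* $\bar K\in\{0,1\}^{p\times m}$ with its set of *links* $\{(y_j,u_i):\bar K_{ij}=1\}$, and write $|\bar K|$ for their number. For a binary matrix $\bar M$, let $[\bar M]$ be the set of real matrices that vanish wherever $\bar M$ does. Put
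$$\chi(s,K)=\det(sI-A-BKC).$$
A number $\lambda\in\mathbb C$ is a *fixed mode* of $\bar K$ if $\chi(\lambda,K)=0$ for all $K\in[\bar K]$. Every fixed mode belongs to the spectrum $\sigma(A)$.

The pattern $\bar K$ is *feasible for the plant* if it has no fixed modes. It is *feasible for a structural system* $(\bar A,\bar B,\bar C)$ if it is feasible for some plant in $[\bar A]\times[\bar B]\times[\bar C]$. In both settings, a feasible pattern is *essential* if no proper subset of it is feasible. We study the following problems.

$\mathcal P_1$: Determine the largest size of an essential pattern of a structural system with $n$ states. $\diamond$

$\mathcal P_2$: Estimate the largest size $N(n)$ of an essential pattern of a plant with $n$ states and $p,m\le n$. Estimate also the corresponding maximum $N(n,r)$ over such plants with at most $r$ distinct eigenvalues. $\diamond$

The restriction $p,m\le n$ holds whenever $B$ has full column rank and $C$ has full row rank.

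## III. Preliminaries and terminology

Let $\mathcal X,\mathcal U,\mathcal Y$ be the sets of state, input and output vertices. The digraph $\mathcal D(\bar A,\bar B,\bar K,\bar C)$ has an edge $x_j\to x_i$ if $\bar A_{ij}=1$, an edge $u_j\to x_i$ if $\bar B_{ij}=1$, an edge $x_j\to y_i$ if $\bar C_{ij}=1$, and the links of $\bar K$. Cycles have no repeated vertices and may be self-loops. Disjoint cycles share no vertex. We abbreviate strongly connected component to SCC, and write $[a]=\{1,\dots,a\}$ for a positive integer $a$.

**Theorem 1** ([16]). A pattern $\bar K$ is feasible for $(\bar A,\bar B,\bar C)$ if and only if, in $\mathcal D(\bar A,\bar B,\bar K,\bar C)$:

$(a)$ the SCC of every state contains a link; and

$(b)$ some family of disjoint cycles covers $\mathcal X$. $\diamond$

Now fix a plant, and let $k_e$ be the gain on link $e$. This gain multiplies a matrix of rank at most one, so $\chi$ is affine in $k_e$. The total degree of $\chi$ in $s$ and the gains is $n$. Hence
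$$\chi(s,K)=\sum_{J\subseteq\bar K}c_J(s)\,k^J,\qquad k^J=\prod_{e\in J}k_e,\qquad \deg c_J\le n-|J|. \tag{1}$$
The fixed modes are the common roots of the polynomials $c_J$.

**Definition 1.** A link $e$ of a feasible pattern $\bar K$ is *$\lambda$-critical* if $\lambda$ is a fixed mode of $\bar K\setminus\{e\}$. Equivalently, $k_e$ divides the non-zero polynomial $\chi(\lambda,K)$. $\diamond$

Thus a feasible pattern is essential exactly when each of its links is critical for some eigenvalue of $A$. The following elementary bound serves as a benchmark.

**Lemma 1.** If $A$ has $r$ distinct eigenvalues and $\bar K$ is essential for $(A,B,C)$, then $|\bar K|\le\min\{rn,(n+1)^2/4\}$. $\diamond$

*Proof.* Choose a minimal family $J_1,\dots,J_t\subseteq\bar K$ such that $c_{J_1},\dots,c_{J_t}$ have no common root in $\sigma(A)$. Its union is feasible, so it equals $\bar K$. By minimality, for each $j$ some $\mu_j\in\sigma(A)$ is a root of all these polynomials except $c_{J_j}$. The $\mu_j$ are distinct, so $t\le r$. Each $c_{J_j}$ is non-zero and has at least $t-1$ roots, so (1) gives $|J_j|\le n-t+1$. Therefore $|\bar K|\le t(n-t+1)$, which implies both bounds. ∎

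When $B=C=I_n$, we regard $\bar K$ as a digraph on the states, with the link $(y_j,u_i)$ drawn as $x_j\to x_i$.

**Lemma 2.** Let $A=\operatorname{diag}(a_x)_{x\in\mathcal X}$ and $B=C=I_n$. Then $\lambda$ is not a fixed mode of $\bar K$ if and only if some family of disjoint cycles of $\bar K$ covers $\{x:a_x=\lambda\}$. $\diamond$

*Proof.* Expanding the determinant gives
$$\chi(\lambda,K)=\sum_{\mathcal C}\pm\,k^{\mathcal C}\prod_{x\text{ not on }\mathcal C}(\lambda-a_x),$$
where $\mathcal C$ ranges over the edge sets of families of disjoint cycles. Different families give different monomials, so there is no cancellation. ∎

We also use two standard facts. A $d\times d$ matrix with an $a\times b$ zero submatrix has corank at least $a+b-d$. If a square rational matrix has no pole at $\lambda$ and has corank $c$ there, then its determinant vanishes at $\lambda$ to order at least $c$.

## IV. Main results

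Theorem 2 solves $\mathcal P_1$. Theorems 3 and 4 give lower bounds for numerical plants, and Theorem 5 gives the upper bound. Corollary 2 summarizes the consequences for $\mathcal P_2$.

**Theorem 2.** Every essential pattern of a structural system with $n\ge2$ states, and any numbers of inputs and outputs, has at most $2n-2$ links. The bound is attained with $\bar A=\bar B=\bar C=I_n$. $\diamond$

*Proof.* Let $\bar K$ be essential and let $\mathcal D=\mathcal D(\bar A,\bar B,\bar K,\bar C)$. Among the families in Theorem 1$(b)$, choose a family $\mathcal C$ with the fewest cycles that contain no link. Note that every cycle of $\mathcal D$ contains a state.

We maintain a set $L\subseteq\bar K$ and a collection of disjoint vertex sets, called *clusters*, that cover $\mathcal X$. Each cluster contains a state and induces a strongly connected subgraph of $\mathcal D(\bar A,\bar B,L,\bar C)$. A cluster is *idle* if it consists of states only. Otherwise it contains a link of $L$. Define
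$$\Phi=|L|+\#\{\text{clusters}\}+\#\{\text{idle clusters}\}.$$

Initially the clusters are the cycles of $\mathcal C$, and $L$ consists of their links. A cycle with $q$ states has at most $q$ links. It contributes $2$ to $\Phi$ if it is idle, and at most $q+1$ otherwise. So initially $\Phi\le2n$, with equality only if each cycle has exactly one state. If no initial cluster is idle, then $L$ is feasible and $|\bar K|=|L|\le n\le2n-2$. Assume from now on that some initial cluster is idle.

Let $W$ be an idle cluster. By Theorem 1$(a)$, its SCC in $\mathcal D$ has a vertex outside $W$. After every cluster of $\mathcal D$ is contracted, $W$ therefore lies on a cycle $\Gamma$ that is not a self-loop. If $\Gamma$ meets $a$ clusters, they divide it into $a$ segments. Each segment has at most one link, because an edge leaving an input enters a state and so ends the segment. Merge all clusters and other vertices of $\Gamma$ into one cluster, and add the links of $\Gamma$ to $L$.

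If the new cluster is idle, then $a\ge2$ and no link was added, so $\Phi$ decreases. Otherwise $|L|$ increases by at most $a$, the number of clusters decreases by $a-1$, and the number of idle clusters decreases by at least one. Thus $\Phi$ never increases. It is unchanged only if every segment has a link and $W$ is the only idle cluster on $\Gamma$.

Each step reduces the number of idle clusters, so we may continue until there are none. Then $L$ satisfies both conditions of Theorem 1. Hence $L=\bar K$, and $|\bar K|\le\Phi-1$.

It remains to show that $\Phi<2n$ after the first step. Suppose not. Then $W$ is a single state, every other cluster on $\Gamma$ is a triangle $u\to x\to y\to u$, and every segment has a link. A segment with a link cannot begin at an input or end at an output, since it would then be a single edge that is not a link. So $\Gamma$ enters each triangle at $u$ or $x$ and leaves it at $x$ or $y$.

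Following $u\to x\to y$ inside the triangles, we lift $\Gamma$ to a cycle of $\mathcal D$. This cycle contains a link, passes through the states of all $a$ clusters, and avoids the other cycles of $\mathcal C$. Substituting it for those $a$ cycles reduces the number of cycles without a link, contrary to the choice of $\mathcal C$.

For attainment, take $\bar A=\bar B=\bar C=I_n$ and the links $(y_1,u_i)$ and $(y_i,u_1)$ for $2\le i\le n$. This pattern satisfies Theorem 1. Removing either link with index $i$ violates condition $(a)$ at $x_i$. ∎

A structurally feasible pattern is feasible for almost all plants with the given sparsity [17]. Since there are finitely many patterns, we obtain the following.

**Corollary 1.** Let $n\ge2$. For almost all plants in $[\bar A]\times[\bar B]\times[\bar C]$, every feasible pattern contains a feasible pattern with at most $2n-2$ links. $\diamond$

We next show that the exceptional plants can behave very differently. In the following construction, each eigenvalue forces a different cycle cover of the same set of states.

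**Lemma 3.** Let $v_0=0,v_1,\dots,v_{r-1}\in\mathbb Z^2$, none of which lies in the convex hull of the others. Let $\Omega\subset\mathbb Z^2$ be finite, and put
$$S_i=\{x\in\Omega:x-v_i\notin\Omega\},\qquad T_i=\{x\in\Omega:x+v_i\notin\Omega\}.$$
Let $\delta\ge\max_i|S_i|$ be a positive integer, and let $\lambda_0,\dots,\lambda_{r-1}$ be distinct reals. Then there is a plant of order $|\Omega|+(2r+1)\delta$, with $A$ diagonal, $\sigma(A)=\{\lambda_0,\dots,\lambda_{r-1}\}$ and $B=C=I$, that has an essential pattern with $r(|\Omega|+3\delta)$ links. $\diamond$

*Proof.* Translation by $v_i$ maps $\Omega\setminus T_i$ bijectively onto $\Omega\setminus S_i$. In particular, $|S_i|=|T_i|$. Enumerate $S_i$ and $T_i$ arbitrarily.

The states are the points of $\Omega$, together with *hubs* $h_l$, *entries* $\xi_{i,l}$ and *exits* $\zeta_{i,l}$, for $0\le i<r$ and $l\in[\delta]$. The diagonal entry of $A$ is $\lambda_i$ at $\xi_{i,l}$ and $\zeta_{i,l}$. It is $\lambda_0$ on $\Omega$ and at the hubs. Let $E_i$ consist of the following links:

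- $x\to x+v_i$, for $x\in\Omega\setminus T_i$;
- $h_l\to\xi_{i,l}$ and $\zeta_{i,l}\to h_l$, for $l\in[\delta]$;
- a link from $\xi_{i,l}$ to the $l$-th point of $S_i$, and a link from the $l$-th point of $T_i$ to $\zeta_{i,l}$, for $l\le|S_i|$;
- $\xi_{i,l}\to\zeta_{i,l}$, for $|S_i|<l\le\delta$.

Each point of $\Omega$, each hub, and each entry and exit with index $i$ has exactly one incoming and one outgoing link in $E_i$. So $E_i$ is a family of disjoint cycles with $|\Omega|+3\delta$ links, and it covers all states with eigenvalue $\lambda_i$. The sets $E_i$ are pairwise disjoint. By Lemma 2, their union $\bar K$ is feasible.

Let $\mathcal C$ be any family of disjoint cycles of $\bar K$ that covers the states with eigenvalue $\lambda_i$. We show that $\mathcal C$ contains $E_i$.

Each $\xi_{i,l}$ and $\zeta_{i,l}$ has just one incoming and one outgoing link in $\bar K$. Hence $\mathcal C$ contains all links of $E_i$ of the last three kinds. These occupy the incoming and the outgoing link of $\mathcal C$ at every hub. Consequently, $\mathcal C$ visits no entry or exit with index $j\ne i$.

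For $x\in\Omega\setminus T_i$, let $\varphi(x)$ be the successor of $x$ in $\mathcal C$, and put $\varphi(x)=x$ if $\mathcal C$ misses $x$. By the preceding paragraph, $\varphi$ is a bijection from $\Omega\setminus T_i$ to $\Omega\setminus S_i$. Therefore
$$\sum_{x\in\Omega\setminus T_i}(\varphi(x)-x)=\sum_{x\in\Omega\setminus S_i}x-\sum_{x\in\Omega\setminus T_i}x=|\Omega\setminus T_i|\,v_i.$$
Every summand on the left is one of $v_0,\dots,v_{r-1}$. Since $v_i$ is not in the convex hull of the other vectors, every summand equals $v_i$.

If $i\ne0$, this shows in particular that $\mathcal C$ misses no point of $\Omega$. If $i=0$, it misses none by assumption. In both cases $\mathcal C$ contains all links $x\to x+v_i$. By Lemma 2, every link of $E_i$ is $\lambda_i$-critical, so $\bar K$ is essential. ∎

**Theorem 3.** Let $r\ge2$ and $n\ge9r^5$. There is a plant of order $n$, with $B=C=I_n$ and with $A$ diagonal having any $r$ prescribed distinct real eigenvalues, that has an essential pattern with at least
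$$rn\left(1-3\sqrt{r^5/n}\right)^2$$
links. $\diamond$

*Proof.* Put $\ell=\lfloor\sqrt{n/r^3}\rfloor-2r-1$. Then $\ell\ge r-1\ge1$ and $\ell\ge\sqrt{n/r^3}-3r\ge0$. Apply Lemma 3 with
$$v_i=(i,i^2),\qquad \Omega=[r\ell]\times[r^2\ell],\qquad \delta=2r^3\ell.$$
The vectors lie on a strictly convex curve, and $|S_i|\le ir^2\ell+i^2r\ell\le\delta$. The resulting plant has order
$$r^3\ell^2+2(2r+1)r^3\ell\le r^3(\ell+2r+1)^2\le n.$$
Bring the order up to $n$ by adding states with eigenvalue $\lambda_0$, each with a self-loop as its only link. By Lemma 2, the pattern remains essential. It has at least $r|\Omega|=r^4\ell^2\ge r^4(\sqrt{n/r^3}-3r)^2$ links, which is the stated number. ∎

The plants of Theorem 3 have eigenvalues of high multiplicity. Superlinear size does not depend on this. The digraph in the next proof is the layered lattice construction of [11]–[13]. We add a filter that selects one of its paths at each of a list of frequencies.

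**Theorem 4.** For infinitely many $n$, there is a plant of order $n$, with $p=m\le n$ and with $A$ diagonal having $n$ distinct real eigenvalues, that has an essential pattern with at least $(n/10)^{7/6}$ links. $\diamond$

*Proof.* Fix $\ell\ge1$, and put $v_j=(j,j^2)$. For $z\in[\ell^2]\times[\ell^3]$ and $0\le j<\ell$, take the path with vertices $(t,z+tv_j)$, $t=0,\dots,\ell$. Call these paths $P_1,\dots,P_q$, where $q=\ell^6$, and let $P_i$ run from $o_i$ to $d_i$.

An edge determines both $j$ and $z$, so the paths are edge-disjoint. Their union $\Gamma$ is acyclic and has $\ell^7$ edges. Its vertex set $V$ has at most $(\ell+1)(2\ell^2)(2\ell^3)\le8\ell^6$ elements. By strict convexity, $\ell$ of the vectors can sum to $\ell v_j$ only if all equal $v_j$. Hence $P_i$ is the only path from $o_i$ to $d_i$ in $\Gamma$.

Choose pairwise distinct reals $a_x$ for $x\in V$, and $\lambda_i,\mu_i$ for $i\in[q]$. Define
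$$\alpha(s)=\prod_i(s-\lambda_i),\qquad \beta(s)=\prod_i(s-\mu_i),\qquad F_{ij}(s)=\frac{\alpha(s)}{\beta(s)(s-\lambda_i)(s-\lambda_j)}.$$
The $q\times q$ matrix $F$ is strictly proper and has rank one. Its poles $\lambda_i,\mu_i$ are simple and have real residues of rank one. Partial fractions therefore give a realization with state matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_q,\mu_1,\dots,\mu_q)$. Let the plant be the direct sum of this realization and $(\operatorname{diag}(a_x),I,I)$. It has order $n=|V|+2q\le10\ell^6$, and $p=m=|V|+q$.

The pattern consists of the edges of $\Gamma$ and two further links for each $i$. One joins output $i$ of $F$ to the input of $o_i$, with gain $\gamma_i$. The other joins the output of $d_i$ to input $i$ of $F$, with gain $\eta_i$.

Let $M=sI-\operatorname{diag}(a_x)-K_\Gamma$, where $K_\Gamma$ contains the gains on $\Gamma$. Since $\Gamma$ is acyclic,
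$$\det M=\prod_{x\in V}(s-a_x),\qquad (M^{-1})_{d_j,o_i}=\sum_{P:\,o_i\to d_j}\frac{k^P}{\prod_{x\text{ on }P}(s-a_x)},$$
where the sum is over paths in $\Gamma$. Write $\alpha_i=\alpha/(s-\lambda_i)$. Eliminating the states of $F$, and using the determinant formula for a rank-one update, we get
$$\chi=\alpha\beta\det M-\sum_{i,j}\gamma_i\eta_j\,\alpha_i\alpha_j\sum_{P:\,o_i\to d_j}k^P\prod_{x\text{ not on }P}(s-a_x).$$

The coefficient of $\gamma_i\eta_ik^{P_i}$ is non-zero at $\lambda_i$, at every $\mu_j$, and at every $a_x$ with $x$ on $P_i$. The paths cover $V$, so the pattern is feasible. At $s=\lambda_i$ this is the only surviving monomial, so all its links are $\lambda_i$-critical. Every link occurs in one of these monomials. Hence the pattern is essential, and it has at least $\ell^7\ge(n/10)^{7/6}$ links. ∎

We turn to the upper bound. Each critical link will define a cut of the pattern, and the other links crossing that cut will force zeros of certain minors. A plant of order $n$ allows only a limited number of such zeros.

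Let $\bar K$ be essential for an arbitrary plant. By feasibility, there is $K^\circ\in[\bar K]$ with $\chi(\lambda,K^\circ)\ne0$ for all $\lambda\in\sigma(A)$. The transfer matrix
$$G(s)=C(sI-A-BK^\circ C)^{-1}B$$
then has no pole in $\sigma(A)$. For links $e=(y_e,u_e)$ and $f=(y_f,u_f)$, put $Q_{ef}=G_{y_e,u_f}$. Let $Q_J$ be the principal submatrix of $Q$ indexed by $J\subseteq\bar K$.

If $\Delta\in[\bar K]$ has entries $\Delta_e$, the identity $\det(I-XY)=\det(I-YX)$ gives
$$\frac{\chi(s,K^\circ+\Delta)}{\chi(s,K^\circ)}=\det\big(I-\operatorname{diag}(\Delta_e)\,Q(s)\big)=\sum_{J\subseteq\bar K}(-1)^{|J|}\Delta^J\det Q_J(s). \tag{2}$$
As in (1), it follows that
$$\chi(s,K^\circ)\det Q_J(s)\ \text{ is a polynomial of degree at most } n-|J|. \tag{3}$$

The next lemma is a version, for a critical link, of the classical zero-block descriptions of fixed modes [2], [3].

**Lemma 4.** Let $\lambda\in\sigma(A)$.

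$(i)$ If every link of $J$ is $\lambda$-critical, then $\det Q_J(\lambda)\ne0$.

$(ii)$ If $e=(y,u)$ is $\lambda$-critical, there is a set $Z\subseteq\mathcal U\cup\mathcal Y$ such that $e$ is the unique link going from $Z$ to its complement, and $G_{y',u'}(\lambda)=0$ for all inputs $u'\in Z$ and outputs $y'\notin Z$. $\diamond$

*Proof.* All matrices are evaluated at $\lambda$. Let $e$ be $\lambda$-critical. Then $\chi(\lambda,K)$ is $k_e$ times a polynomial in the other gains. In particular $k_e^\circ\ne0$, and (2) is $1+\Delta_e/k_e^\circ$ times a polynomial that does not involve $\Delta_e$. Comparing coefficients gives
$$Q_{ee}\ne0,\qquad \det Q_{J\cup\{e\}}=Q_{ee}\det Q_J\quad\text{whenever } e\notin J. \tag{4}$$

Form a digraph whose vertices are the links, with $f\to f'$ when $f\ne f'$ and $Q_{f'f}\ne0$. We claim that $e$ lies on no cycle. Otherwise, take a shortest cycle through $e$, with vertex set $J\cup\{e\}$ and $e\notin J$.

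The difference $\det Q_{J\cup\{e\}}-Q_{ee}\det Q_J$ is the sum of the determinant terms whose permutations move $e$. By minimality, each non-zero such term comes from a single cycle through all of $J\cup\{e\}$. On a shortest cycle through $e$, the $t$-th vertex after $e$ is at distance exactly $t$ from $e$. So there is exactly one such cycle on this vertex set, and the difference is non-zero. This contradicts (4) and proves the claim.

If all links of $J$ are $\lambda$-critical, the claim gives $\det Q_J=\prod_{e\in J}Q_{ee}\ne0$. This proves $(i)$.

For $(ii)$, form a digraph on $\mathcal U\cup\mathcal Y$ whose edges are the links other than $e$, together with $u'\to y'$ whenever $G_{y',u'}\ne0$. Let $Z$ be the set of vertices reachable from $y$, including $y$. It suffices to show that $u\notin Z$.

Suppose an elementary path from $y$ to $u$ uses the links $f_1,\dots,f_l$, in that order. Since $f_1$ starts at $y$ and $f_l$ ends at $u$, we have
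$$Q_{f_1e}=Q_{ef_l}=G_{y,u}=Q_{ee}\ne0.$$
Then $e\to f_1\to\dots\to f_l\to e$ is a cycle of links, contrary to the claim. ∎

**Lemma 5.** Every non-empty $H\subseteq\bar K$ contains a link $e$ for which a set $Z$ as in Lemma 4$(ii)$ separates the two ends of at most $n+1$ links of $H$. $\diamond$

*Proof.* Assign to each link of $H$ one eigenvalue for which it is critical. This partitions $H$ into non-empty sets $J_1,\dots,J_t$, belonging to distinct eigenvalues $\lambda_1,\dots,\lambda_t$. By Lemma 4$(i)$, $\det Q_{J_j}(s)$ is not identically zero. Let $\nu_{ij}$ be its order of vanishing at $\lambda_i$. By (3),
$$\sum_{i=1}^t\nu_{ij}\le n-|J_j|\le n-1\qquad\text{for each } j. \tag{5}$$

Choose $e_i\in J_i$, and let $Z_i$ be the set given by Lemma 4$(ii)$ for $e_i$ and $\lambda_i$. Let $w_{ij}$ be the number of links of $J_j$ that enter $Z_i$ from its complement.

In $Q_{J_j}(\lambda_i)$, take the rows whose links have their output outside $Z_i$, and the columns whose links have their input in $Z_i$. They form a zero submatrix, say of size $a\times b$. A link with both ends on the same side contributes $1$ to $a+b$. A link entering $Z_i$ contributes $2$, and the only leaving link $e_i$ contributes $0$. Hence
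$$\nu_{ij}\ge\operatorname{corank}Q_{J_j}(\lambda_i)\ge a+b-|J_j|=\begin{cases}w_{ij},& j\ne i,\\ w_{ii}-1,& j=i.\end{cases}$$
The number of links of $H$ separated by $Z_i$ is therefore
$$1+\sum_jw_{ij}\le2+\sum_j\nu_{ij}.$$
By (5), the average of the right-hand side over $i$ is at most $n+1$. ∎

**Theorem 5.** Every essential pattern of a plant with $n$ states, $p$ inputs and $m$ outputs satisfies
$$|\bar K|\le\frac{2}{\sqrt3}\,(p+m)\sqrt{n+1}.$$
For every $g\ge1$, some plant with $p=m=g$ and $n=2g^2$ has an essential pattern with $(p+m)\sqrt{n/8}$ links. $\diamond$

*Proof.* We use Mader's induction [15]. Put $w=n+1$ and $\theta=2\sqrt{w/3}>1$. For $V\subseteq\mathcal U\cup\mathcal Y$, let $H(V)$ be the set of links with both ends in $V$. The pattern is bipartite, so $|H(V)|\le|V|^2/4$. We prove, by induction on $|V|$, that
$$|H(V)|\le\theta|V|-w\qquad\text{whenever }|V|\ge\theta. \tag{6}$$

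If $\theta\le|V|\le3\theta$, this follows from
$$\tfrac14|V|^2-\theta|V|+w=\tfrac14(|V|-\theta)(|V|-3\theta)\le0.$$
Let $|V|>3\theta$. If some vertex of $V$ meets at most $\theta$ links of $H(V)$, delete it and apply the induction hypothesis.

Otherwise, apply Lemma 5 to $H(V)$, obtaining $e=(y,u)$ and $Z$. Since $e$ is the only link leaving $Z$, the set $V\cap Z$ contains $y$ and all its neighbors in $V$ except $u$. Likewise, $V\setminus Z$ contains $u$ and all its neighbors in $V$ except $y$. Both sets therefore have more than $\theta$ vertices. By induction,
$$|H(V)|\le(\theta|V\cap Z|-w)+(\theta|V\setminus Z|-w)+w=\theta|V|-w.$$
This proves (6), which gives $|\bar K|\le\theta(p+m)$ when $p+m\ge\theta$. When $p+m<\theta$, the same bound follows from $|\bar K|\le(p+m)^2/4$.

For the second assertion, choose distinct reals $\lambda_{ab}$ for $a,b\in[g]$, and consider the plant
$$\dot z_{ab}=\lambda_{ab}z_{ab}+u_a,\qquad \dot z'_{ab}=\lambda_{ab}z'_{ab}+\sum_{c,d}z_{cd},\qquad y_b=\sum_az'_{ab}.$$
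The transfer function from $u_a$ to $y_b$ is $\phi_a\psi_b$, where $\phi_a=\sum_b(s-\lambda_{ab})^{-1}$ and $\psi_b=\sum_a(s-\lambda_{ab})^{-1}$. The transfer matrix has rank one, so
$$\chi(s,K)=\prod_{a,b}(s-\lambda_{ab})^2\Big(1-\sum_{a,b}K_{ab}\,\phi_a(s)\psi_b(s)\Big).$$
Only $\phi_a\psi_b$ has a double pole at $\lambda_{ab}$. Hence $\chi(\lambda_{ab},K)$ is a non-zero multiple of $K_{ab}$. The full pattern is thus essential, and it has $g^2=(p+m)\sqrt{n/8}$ links. ∎

**Corollary 2.** For $n\ge1152$,
$$\tfrac1{13}\,n^{6/5}\le N(n)\le3\,n^{3/2}.$$
Moreover, as $n\to\infty$, the ratio $N(n,r)/(rn)$ tends to $1$ if $2\le r=o(n^{1/5})$, and tends to $0$ if $r/\sqrt n\to\infty$. Both lower bounds are achieved with $A$ diagonal and $B=C=I_n$. $\diamond$

*Proof.* Theorem 5 with $p,m\le n$ gives the upper bound on $N(n)$ and the second limit. Theorem 3 and Lemma 1 give the first limit. Finally, take $r=\lfloor(n/36)^{1/5}\rfloor$. Then $r\ge2$ and $r\ge\frac23(n/36)^{1/5}$, so Theorem 3 gives $N(n)\ge rn/4\ge n^{6/5}/13$. ∎

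**Remark 1.** For stabilization, one only needs to exclude fixed modes in the closed right half-plane [1]. The results for numerical plants remain valid with this notion of feasibility. In the upper bounds, replace $\sigma(A)$ by its part in that half-plane. In the constructions, choose all eigenvalues positive. $\diamond$

## V. Illustrative examples

Three distinct eigenvalues suffice to exceed the structural bound. In Lemma 3, take
$$v_0=(0,0),\quad v_1=(1,0),\quad v_2=(0,1),\qquad \Omega=[5]\times[5],\qquad \delta=5.$$
The plant consists of $60$ decoupled first-order subsystems. Its eigenvalues $\lambda_0,\lambda_1,\lambda_2$ have multiplicities $40$, $10$ and $10$. Moving $\lambda_0$ requires every self-loop of the grid. Moving $\lambda_1$ requires every horizontal link, and moving $\lambda_2$ requires every vertical link. With the links through the entries and exits, the essential pattern has $120$ links, whereas $2n-2=118$.

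With an $\ell\times\ell$ grid and $\delta=\ell$, the same construction has $\ell^2+7\ell$ states and $3\ell^2+9\ell$ links. For $\ell=100$, this gives $10{,}700$ states and $30{,}900$ indispensable links, close to the limit $3n=32{,}100$ of Lemma 1. After a generic perturbation of the diagonal matrices $A$, $B$ and $C$, Corollary 1 allows the same pattern to be thinned to at most $21{,}398$ links. Every pattern obtained by such thinning is structurally feasible, yet leaves a fixed mode in the unperturbed plant.

## VI. Conclusions and further research

An essential pattern of a structural system with $n\ge2$ states has at most $2n-2$ links, and this is sharp. Numerical plants can require superlinearly many of the links offered by a given network, even when their subsystems are decoupled. When there are $o(n^{1/5})$ distinct eigenvalues, each may need nearly $n$ links of its own. For all plants, the average number of links per input and output in an essential pattern is $O(\sqrt n)$, and this order is attained.

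We have not determined the exact growth of $N(n)$, whose exponent lies between $6/5$ and $3/2$. It also remains open whether a subquadratic bound holds when the numbers of inputs and outputs are unrestricted. In that case, our only bound in terms of $n$ alone is that of Lemma 1.
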